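\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{The SIML method on irregular synchronous grids:\\
a sharp threshold for the number of frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akahori, Namba and Watanabe proved a central limit theorem for the SIML estimator in which the number $m$ of frequencies may be of the order of the inverse mesh $1/\rho$. Its variance depends on the grid and on the \emph{tags}, the times at which the cosines are evaluated. For deterministic synchronous grids and noiseless observations, we find how large $m$ can be before an irregular grid must cost variance. If $(2m-1)\rho\le1$, every grid has nondecreasing tags that make the SIML transform exactly orthogonal. For continuous volatility, the central limit theorem then holds with the variance of the equidistant case and with no other hypothesis on the grid. The constant $1/2$ is sharp: under $m\rho\le a$ with $1/2<a\le1$, the excess variance of the best nondecreasing tags on the worst grid has exact order $(a-1/2)^3$ as $m\to\infty$. If each tag must lie in its own observation interval, the threshold drops to zero and the exact order is $a^6$ for $0<a\le1$. Both sides of the threshold $1/2$ rest on an $L^1$ Bernstein inequality for nonnegative trigonometric polynomials, which we prove with its best constant.
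\end{abstract}

\section{Introduction}

\subsection{The Problem}

Let $W$ be a $d$-dimensional Wiener process on $[0,1]$ with its augmented filtration, and let
\[
X_t=X_0+\int_0^t b(s)\dd s+\int_0^t\sigma(s)\dd W_s
\]
be an $\mathbb{R}^J$-valued It\^o process. The target is $\int_0^1\Sigma(s)\dd s$, where $\Sigma=\sigma\sigma^\top$. All components of $X$ are observed without noise on one deterministic grid $\Pi=\{0=t_0<\dots<t_n=1\}$. We call $I_k=[t_{k-1},t_k]$ a \emph{cell}, and write $w_k=t_k-t_{k-1}$ and $\rho=\max_kw_k$.

Put $e_l(x)=\sqrt2\cos((l-\frac12)\pi x)$. The separating information maximum likelihood (SIML) estimator with $m$ frequencies and tags $\varphi=(\varphi_1,\dots,\varphi_n)$ is
\begin{equation}\label{V}
V=\frac1m\sum_{l=1}^mZ_lZ_l^\top,\qquad
Z_l=\sum_{k=1}^ne_l(\varphi_k)(X_{t_k}-X_{t_{k-1}}).
\end{equation}
We consider two classes of tags,
\[
\Pi^*=\{\varphi:\varphi_k\in I_k\text{ for all }k\}
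\quad\subset\quad
\Pi^\uparrow=\{\varphi:0\le\varphi_1\le\dots\le\varphi_n\le1\}.
\]
The first is the class of Akahori, Namba and Watanabe \cite{ANW}.\footnote{In \cite{ANW} neighbouring tags must also differ, and $V$ carries a factor $n/(n+\frac12)$. The first convention changes none of the infima below, and the second none of the limits.}

If $X$ is a standard Brownian motion, $(Z_1,\dots,Z_m)$ has covariance matrix
\[
G=\Big(\sum_{k=1}^nw_ke_l(\varphi_k)e_{l'}(\varphi_k)\Big)_{l,l'\le m}.
\]
We define the \emph{excess variance} by
\[
\cE=\cE_m(\Pi,\varphi)=\frac1m\tr\big((G-I)^2\big).
\]
Indeed, the variance of $V$ is then $\frac2m(1+\cE+o(1))$ whenever its bias tends to zero (Lemma \ref{basic}). We call the tags \emph{exact} if $G=I$. The problem is to decide how small $\cE$ can be made when nothing is assumed about the grid except a bound on $m\rho$.

\subsection{SIML method and the fast convergence}

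The method is due to Kunitomo and Sato; see \cite{KSK}. They work on an equidistant grid, where the cosine transform is orthogonal. Up to normalization, this makes the $Z_l$ independent $N(0,\Sigma)$ vectors when $b=0$, $\Sigma$ is constant and there is no noise. The recent limit theorems of Okamoto \cite{Ok}, which allow initial noise, also concern equidistant grids.

General grids are treated in \cite{ANW}, following the analysis by Cl\'ement and Gloter \cite{CG} of the Malliavin--Mancino estimator \cite{MM}. The asymptotic variance there is expressed through a function $\gamma$. In our setting, when the bias vanishes, $2\int_0^1\gamma=1+\lim\cE$. Two regimes appear.
\begin{enumerate}[{\bf (a)}]
\item If $\rho m^2\to0$, the grid has no effect and $\gamma\equiv1/2$. This is \cite[Proposition 3.1]{ANW}, with the constant obtained in its proof.
\item In the fast regime, where $m\rho$ stays bounded away from $0$ and $\infty$, the existence of $\gamma$ is a hypothesis \cite[Assumption 3.4]{ANW}. It is verified there for an equidistant example.
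\end{enumerate}
This leaves open how far the conclusion of (a) reaches into regime (b).

\subsection{SIML as a quadrature formula}

We prove the following.
\begin{enumerate}[{\bf (i)}]
\item (\emph{Exactness up to $1/2$}.) If $(2m-1)\rho\le1$, every grid has exact tags in $\Pi^\uparrow$, each within $1/(2m)$ of every point of its cell (Theorem \ref{exact}). For continuous $\sigma$ and square integrable $b$, these tags give the fast central limit theorem with the variance of regime (a) (Theorem \ref{clt}).
\item (\emph{A cubic loss beyond $1/2$}.) Let $1/2<a\le1$. On the worst grid with $m\rho\le a$, the minimum of $\cE$ over $\Pi^\uparrow$ is of exact order $(a-1/2)^3$ as $m\to\infty$ (Theorem \ref{main}). A grid with two alternating spacings attains this order.
\item (\emph{The class of \cite{ANW}}.) All tags in $\Pi^*$ have $\cE\to0$ as soon as $m\rho\to0$. This cannot be extended to any positive value of $m\rho$: for $0<a\le1$, the minimum over $\Pi^*$ on the worst grid with $m\rho\le a$ is of exact order $a^6$ as $m\to\infty$ (Theorem \ref{main}).
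\end{enumerate}
On an equidistant grid the midpoints are exact up to $m\rho=1$, so the threshold $1/2$ is caused by irregularity. The results compare SIML estimators with the same $m$; we do not claim that they beat realized covariance. We also make no claim about asynchronous grids or about tags that reorder the observations.

Tags are exact precisely when $\sum_kw_kP(\varphi_k)=\int_0^1P$ for all cosine polynomials $P$ of degree at most $2m-1$. This is a quadrature problem in which the weights and their order are prescribed and the nodes are free. Topological methods for equal weights were developed by Bondarenko, Radchenko and Viazovska \cite{BRV} and by Kane \cite{Ka}. The idea that solvability is governed by the ratio between the total variation and the integral of a nonnegative test function is Kane's (see also Gilboa and Peled \cite{GP}), and Lemma \ref{fix} adapts it to ordered unequal weights. Ehler, Etayo, Gariboldi, Gigante and Peter \cite{EEGGP} obtained formulas with prescribed weights on compact manifolds, under a smallness condition with an unspecified constant.

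What we add is the sharp constant in our setting and the order of the loss beyond it. Both come from the inequality
\begin{equation}\label{bern0}
\int_0^1|P'|\le2N\int_0^1P
\qquad\text{for }P(x)=\sum_{j=0}^Np_j\cos j\pi x\ge0 .
\end{equation}
The classical $L^1$ Bernstein inequality \cite[Chapter X]{Zy} has $\pi N$ in place of $2N$, and would give (i) only for $m\rho\le1/\pi$. We know no reference for \eqref{bern0} and prove it in full.

\subsection{Organization of the paper}

Section \ref{sec2} constructs the exact tags. Section \ref{sec3} determines the excess variance when exactness is impossible. In each section the ingredients come first and the theorems last. Three longer proofs are placed in the Appendices.

\section{Exact tags below the threshold}\label{sec2}

\subsection{Setting}

For $1\le j\le2m-1$ put
\[
c_j=\sum_{k=1}^nw_k\cos j\pi\varphi_k,\qquad \lambda_j=1-\frac j{2m},
\]
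and define
\[
U=\sum_{j=1}^{2m-1}\lambda_jc_j^2,\qquad
f_\varphi(x)=\sum_{j=1}^{2m-1}\lambda_jc_j\cos j\pi x .
\]
The definitions and Parseval's identity give, for $r\ge1$,
\begin{equation}\label{pot}
U=\sum_kw_kf_\varphi(\varphi_k),\qquad \int_0^1f_\varphi=0,\qquad
\int_0^1|f_\varphi^{(r)}|\le(2\pi m)^r\sqrt{U/2}.
\end{equation}

\begin{lemma}\label{basic}
Let $\varphi\in[0,1]^n$ and $\beta=m^{-1}\tr G-1$.

{\rm (i)} We have $\cE\le4U$ and $\beta^2\le2U(1+\log m)/m$. The tags are exact if and only if $c_1=\dots=c_{2m-1}=0$.

{\rm (ii)} If $X$ is a standard Brownian motion, then $\E[V]=1+\beta$ and
\[
\frac m2\operatorname{Var}(V)=1+\cE+2\beta,\qquad
\frac m2\E[(V-1)^2]\ge1+\cE-\frac2m .
\]
\end{lemma}

\begin{proof}
(i) The product formula for cosines gives
\[
(G-I)_{ll'}=c_{|l-l'|}\mathbf 1_{\{l\ne l'\}}+c_{l+l'-1}.
\]
The number $c_j$ occurs $2(m-j)_+$ times in the first term and $\min(j,2m-j)$ times in the second, so $2m-j$ times in all. Hence $m\cE\le2\sum_j(2m-j)c_j^2=4mU$. Next, $\beta=m^{-1}\sum_lc_{2l-1}$ and $\sum_l\lambda_{2l-1}^{-1}\le2m(1+\log m)$, so the Cauchy--Schwarz inequality bounds $\beta$. If $G=I$, the entries with $l'=l$ show that the odd $c_j$ vanish, and those with $l'=l+1$ then show that the even ones do. The converse is clear.

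(ii) Here $mV$ is the squared norm of an $N(0,G)$ vector. Its mean is $\tr G$ and its variance is $2\tr G^2=2m(1+\cE+2\beta)$. Finally, $2\beta+m\beta^2/2\ge-2/m$.
\end{proof}

Thus $2/m$ is asymptotically the smallest mean square error that any tags can give, and a lower bound on $\cE$ raises it. All our upper bounds are proved for $U$, so they also make the bias $\beta$ tend to zero.

\subsection{Discussions for the choice of tags}

To reduce $U$, one would like to move the tags to the minima of $f_\varphi$. Since $f_\varphi$ depends on the tags, this is a fixed point problem. We use the Fan--Glicksberg theorem \cite{Fan,Gl}: if $\mathcal K$ is a nonempty compact convex subset of a locally convex Hausdorff space, and $\Phi$ maps $\mathcal K$ to its nonempty convex subsets and has closed graph, then $\mu\in\Phi(\mu)$ for some $\mu\in\mathcal K$.

\begin{lemma}\label{fix}
For every $\Pi$ and $m$ there is $\varphi\in\Pi^\uparrow$ such that the nonnegative function $P=f_\varphi-\min f_\varphi$ satisfies
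\begin{equation}\label{key}
U\le\frac\rho2\int_0^1|P'|-\int_0^1P .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of probability measures on $[0,1]$, with the weak topology. For $\mu\in\mathcal K$ with quantile function $F_\mu^{-1}$, set
\[
\varphi_k(\mu)=\frac1{w_k}\int_{I_k}F_\mu^{-1}(u)\dd u .
\]
Then $\varphi(\mu)\in\Pi^\uparrow$. It is continuous in $\mu$, because weak convergence implies convergence of the quantile functions almost everywhere. Let
\[
\Phi(\mu)=\Big\{\mu'\in\mathcal K:\int f_{\varphi(\mu)}\dd\mu'=\min f_{\varphi(\mu)}\Big\}.
\]
These sets are nonempty and convex. Both sides of the defining equation are continuous in $(\mu,\mu')$, so the graph is closed. Take a fixed point $\mu$ and put $\varphi=\varphi(\mu)$.

The function $P$ vanishes on the support of $\mu$. In particular it vanishes at $x_k=F_\mu^{-1}(t_{k-1}+)$ and at $y_k=F_\mu^{-1}(t_k-)$. Since $x_k\le\varphi_k\le y_k$ and $y_k\le x_{k+1}$,
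\[
\sum_kw_kP(\varphi_k)\le\rho\sum_k\frac12\int_{x_k}^{y_k}|P'|\le\frac\rho2\int_0^1|P'| .
\]
By \eqref{pot}, the left-hand side equals $U+\int_0^1P$.
\end{proof}

\subsection{Discussions for the total variation}

It remains to decide when the right-hand side of \eqref{key} is nonpositive. We write $\av{\cdot}$ for the mean of a periodic function.

\begin{proposition}\label{bern}
Let $Q(x)=\sum_\xi\widehat Q(\xi)e^{i\xi x}$ be a periodic trigonometric polynomial with frequencies in $[-\tau,\tau]$. Put $P=|Q|^2$ and $D=\sum_\xi(1-\xi^2/\tau^2)|\widehat Q(\xi)|^2$. Then
\begin{equation}\label{bern1}
\av{|P'|}\le\frac{4\tau}\pi\Big(\av P-\frac D{16}\Big).
\end{equation}
\end{proposition}

The proof is in Section \ref{pfbern}. By the Fej\'er--Riesz theorem, every $P$ as in \eqref{bern0} is of the form $|Q|^2$ with $\tau=\pi N/2$. As $P$ is even and $2$-periodic, \eqref{bern1} implies \eqref{bern0}. The constant $2N$ is attained by $1+\cos N\pi x$. The term $D$ is needed only above the threshold.

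\subsection{Statements and a proof}

\begin{theorem}[Exact tags]\label{exact}
Every grid with $(2m-1)\rho\le1$ has exact tags in $\Pi^\uparrow$. Any exact tags in $\Pi^\uparrow$ satisfy
\begin{equation}\label{close}
|\varphi_k-s|\le\frac1{2m}\qquad(s\in I_k,\ 1\le k\le n).
\end{equation}
For such tags, if $b=0$ and $\sigma$ is constant, $mV$ has the Wishart law with $m$ degrees of freedom and scale matrix $\Sigma$.
\end{theorem}

\begin{proof}
Take the tags of Lemma \ref{fix}. By \eqref{bern0} with $N=2m-1$,
\[
0\le U\le\big((2m-1)\rho-1\big)\int_0^1P\le0 ,
\]
so they are exact.

For \eqref{close} we use Selberg's polynomials \cite[Chapter 1]{Mo}. The indicator of an arc of the circle has a majorant and a minorant that are trigonometric polynomials of degree at most $N$, and whose means differ from its mean by $1/(N+1)$. For exact tags, the measure $\frac12\sum_kw_k(\delta_{\varphi_k}+\delta_{-\varphi_k})$ on $\mathbb R/2\mathbb Z$ agrees with the uniform law on polynomials of degree at most $N=2m-1$. The arc $[-x,x]$ therefore gives
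\[
\sum_{k:\,\varphi_k\le x}w_k\le x+\frac1{2m},\qquad
\sum_{k:\,\varphi_k<x}w_k\ge x-\frac1{2m}
\]
for $0<x<1$, and by monotonicity also for $x=0,1$. At $x=\varphi_k$ the first sum is at least $t_k$ and the second is at most $t_{k-1}$. This proves \eqref{close}.

Finally, if $b=0$ and $\sigma$ is constant, $G=I$ makes the $Z_l$ independent $N(0,\Sigma)$ vectors.
\end{proof}

The tags depend only on $\Pi$ and $m$, and some of them may coincide. The proof gives their existence but not an algorithm. For the largest admissible $m$, the bound \eqref{close} is at most $\rho/(1-\rho)$, which is essentially the bound $\rho$ that holds on $\Pi^*$.

\begin{theorem}[Fast convergence on every grid]\label{clt}
Suppose that $\sigma$ is adapted and continuous, and that $b$ is progressively measurable with $\int_0^1|b|^2\dd s<\infty$ almost surely. Take any sequence of grids, integers $m=m_n\to\infty$ with $(2m_n-1)\rho_n\le1$, and exact tags in $\Pi^\uparrow$. Then for all $j,j'\le J$,
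\[
\sqrt m\Big(V^{j,j'}-\int_0^1\Sigma^{j,j'}\dd s\Big)\longrightarrow
\int_0^1\sqrt{\Sigma^{j,j}\Sigma^{j',j'}+(\Sigma^{j,j'})^2}\dd B_s
\]
stably in law, where $B$ is a Brownian motion independent of $W$.
\end{theorem}

One may take $m_n\sim1/(2\rho_n)$. Because the tags may leave $\Pi^*$, the limit theorem of \cite{ANW} does not apply to them, and we give a proof in Section \ref{pfclt}.

\section{The unavoidable excess variance}\label{sec3}

\subsection{Discussions on the lower bounds}

Let $\mathcal H_m$ be the real span of $e_1,\dots,e_m$. These functions are orthonormal in $L^2[0,1]$ and vanish at $1$. For $q\in\mathcal H_m$, \eqref{bern0} gives
\begin{equation}\label{sq}
\int_0^1|(q^2)'|\le4m\int_0^1q^2 .
\end{equation}
Suppose that, for some $\theta\ge0$, we have $\sum_kw_kq(\varphi_k)^2\le(1-\theta)\int_0^1q^2$ on a subspace of $\mathcal H_m$ of dimension $r$. By the min-max principle, $G$ then has at least $r$ eigenvalues not exceeding $1-\theta$. Hence
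\begin{equation}\label{minmax}
\cE\ge\frac rm\,\theta^2 .
\end{equation}
In both examples below, the subspace consists of functions that vanish at the tags of the long cells.

\begin{ex}[Two alternating spacings]\label{alt}
Let $a=\frac12+\delta$ with $0<\delta\le\frac12$, and put
\[
p=\Big\lceil\frac m{1+\delta/3}\Big\rceil,\qquad h=\frac1m\Big(\frac12-\frac{2\delta}3\Big).
\]
Take $2p$ cells whose lengths are alternately $1/p-h$ and $h$, in this order. Both lengths are positive and at most $a/m$.

Let $\varphi\in\Pi^\uparrow$ be arbitrary. The functions $q\in\mathcal H_m$ that vanish at $\varphi_1,\varphi_3,\dots,\varphi_{2p-1}$ form a subspace of dimension at least $m-p$. They also vanish at $\varphi_{2p+1}:=1$. Since the tags are ordered, \eqref{sq} gives
\[
\sum_{k=1}^{2p}w_kq(\varphi_k)^2=h\sum_{i=1}^pq(\varphi_{2i})^2
\le\frac h2\sum_{i=1}^p\int_{\varphi_{2i-1}}^{\varphi_{2i+1}}|(q^2)'|
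\le\Big(1-\frac{4\delta}3\Big)\int_0^1q^2 .
\]
By \eqref{minmax},
\[
\min_{\Pi^\uparrow}\cE\ge\Big(1-\frac pm\Big)\frac{16\delta^2}9
\longrightarrow\frac{16\,\delta^3}{9(3+\delta)}\ge\frac{\delta^3}2\qquad(m\to\infty).
\]
\end{ex}

\begin{ex}[Isolated long cells]\label{iso}
Let $0<a\le1$, $p=\lfloor m/2\rfloor$ and $h=a/m$. Take $p$ cells of length $h$ centred at the points $(2i-1)/(2p)$, and call their union $A$. Cut the rest of $[0,1]$ into cells of length at most $m^{-2}$. Then $m\rho=a$ for large $m$.

For $1\le j<4p$, the integral $\int_A\cos j\pi x\dd x$ is zero unless $j=2p$, when it is $-\pi^{-1}\sin\pi ph$. So the matrix $(\int_Ae_le_{l'})_{l,l'\le2p}$ has $ph$ on its diagonal, $-\pi^{-1}\sin\pi ph$ on its antidiagonal, and zeros elsewhere. Therefore
\[
\int_Aq^2\ge\theta_m\int_0^1q^2\quad(q\in\mathcal H_{2p}),\qquad
\theta_m=ph-\frac{\sin\pi ph}\pi .
\]
Let $\varphi\in\Pi^*$. The functions $q\in\mathcal H_{2p}$ that vanish at the tags of the $p$ long cells form a subspace of dimension at least $p$. The other tags lie in their own short cells, so on this subspace
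\[
\sum_kw_kq(\varphi_k)^2\le\int_{[0,1]\setminus A}q^2+\frac1{m^2}\int_0^1|(q^2)'|
\le\Big(1-\theta_m+\frac4m\Big)\int_0^1q^2 .
\]
Now \eqref{minmax} and the inequality $x-\sin x\ge x^3/7$ on $[0,\pi/2]$ give
\[
\liminf_{m\to\infty}\,\min_{\Pi^*}\cE\ge\frac12\Big(\frac a2-\frac{\sin(\pi a/2)}\pi\Big)^2\ge\frac{a^6}{70}.
\]
\end{ex}

\subsection{Discussions on the upper bounds}

Up to constant factors, no grid is worse than these two.

\begin{lemma}\label{star}
For every grid and every $m$,
\[
\max_{\Pi^*}U\le2(\pi m\rho)^2,\qquad \min_{\Pi^*}U\le\tfrac12(\pi m\rho)^6 .
\]
\end{lemma}

\begin{proof}
Write $f=f_\varphi$. By \eqref{pot},
\begin{equation}\label{cell}
U=\sum_k\int_{I_k}\big(f(\varphi_k)-f(x)\big)\dd x .
\end{equation}
On $\Pi^*$ this is at most $\rho\int_0^1|f'|\le2\pi m\rho\sqrt{U/2}$, which proves the first bound.

For the second, let $\mathcal K$ be the set of families $(\mu_k)_{k\le n}$ in which $\mu_k$ is a probability measure on $I_k$, and let $\varphi_k$ be the mean of $\mu_k$. As in Lemma \ref{fix}, the Fan--Glicksberg theorem gives a family in which each $\mu_k$ is carried by the minimizers of $f$ on $I_k$. Let $x_k$ and $y_k$ be the smallest and the largest of these minimizers. Then $x_k\le\varphi_k\le y_k$.

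Call $k$ \emph{bad} if $f(\varphi_k)>\min_{I_k}f$. Only bad cells contribute positively to \eqref{cell}. For a bad $k$ we have $x_k<\varphi_k<y_k$. The remainder formula for linear interpolation gives $z_k\in(x_k,y_k)$ with $f''(z_k)<0$ and
\[
f(\varphi_k)-\min_{I_k}f\le\frac{\rho^2}8|f''(z_k)| .
\]
If $k<k'$ are both bad, then $f''\ge0$ somewhere on $[y_k,x_{k'}]$. When $y_k<x_{k'}$, this follows from $f'(y_k)\le0\le f'(x_{k'})$. When $y_k=x_{k'}$, this point is a local minimum. So the points $z_k$ lie in different components of $\{x\in[0,1]:f''(x)<0\}$. Since $f'(0)=f'(1)=0$, no component is all of $[0,1]$, and each has an endpoint at which $f''=0$. Hence $\sum_{k\text{ bad}}|f''(z_k)|\le\int_0^1|f'''|$. By \eqref{cell} and \eqref{pot},
\[
U\le\frac{\rho^3}8\int_0^1|f'''|\le(\pi m\rho)^3\sqrt{U/2}. \qedhere
\]
\end{proof}

For $\Pi^\uparrow$ and $m\rho=\frac12+\delta$, we return to Lemma \ref{fix}. Together with \eqref{bern0} it gives $U\le2\delta\int P$. Since $U\ge0$, it also shows that $P$ is almost extremal in \eqref{bern0}. The term $D$ in \eqref{bern1} then places a fixed part of $P$ at frequencies where $\lambda_j=O(\delta)$. This yields $(\int P)^2=O(\delta U)$ and explains the third power in the next lemma, which is proved in Section \ref{pfcubic}.

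\begin{lemma}\label{cubic}
There is an absolute constant $C$ such that, for every grid and every $m$,
\[
\min_{\Pi^\uparrow}U\le C\big(m\rho-\tfrac12\big)_+^3 .
\]
\end{lemma}

\subsection{Statement and a proof}

The excess variances of the best tags on the worst grid are
\[
\Gamma_m^\uparrow(a)=\sup_{\Pi:\,m\rho\le a}\ \min_{\varphi\in\Pi^\uparrow}\cE_m(\Pi,\varphi),\qquad
\Gamma_m^*(a)=\sup_{\Pi:\,m\rho\le a}\ \min_{\varphi\in\Pi^*}\cE_m(\Pi,\varphi).
\]

\begin{theorem}[Sharpness]\label{main}
There is an absolute constant $C$ such that, for $0<a\le1$,
\begin{align*}
\tfrac12\big(a-\tfrac12\big)_+^3
&\le\liminf_{m\to\infty}\Gamma_m^\uparrow(a)\le\sup_m\Gamma_m^\uparrow(a)\le C\big(a-\tfrac12\big)_+^3,\\
\tfrac1{70}\,a^6
&\le\liminf_{m\to\infty}\Gamma_m^*(a)\le\sup_m\Gamma_m^*(a)\le2\pi^6a^6 .
\end{align*}
Moreover, $\cE\le8\pi^2(m\rho)^2$ for every grid and every $\varphi\in\Pi^*$.
\end{theorem}

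\begin{proof}
The lower bounds are Examples \ref{alt} and \ref{iso}. The upper bounds follow from Lemmas \ref{star} and \ref{cubic}, since $\cE\le4U$.
\end{proof}

\appendix
\section{Appendices}

\subsection{A proof of Proposition \ref{bern}}\label{pfbern}

Rescale so that $\tau=1$. Both $P$ and $D=\av{|Q|^2}-\av{|Q'|^2}$ are additive over the real and imaginary parts of $Q$. It is therefore enough to prove that
\begin{equation}\label{goal}
\pi\av{|qq'|}\le2\av{q^2}-\frac D8,\qquad D=\av{q^2-q'^2},
\end{equation}
for a real periodic trigonometric polynomial $q\not\equiv0$ with frequencies in $[-1,1]$. In this proof $\|u\|^2=\av{|u|^2}$.

Put $g=q+q''$. Then $\widehat g(\xi)=(1-\xi^2)\widehat q(\xi)$, so $\|g\|^2\le D$. Write $q'+iq=Re^{i\theta}$ with $R\ge0$. The function $R$ has finitely many zeros in a period. Away from them, the identity $(q'+iq)'=i(q'+iq)+g$ gives
\begin{equation}\label{polar}
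R'=g\cos\theta,\qquad R\theta'=R-g\sin\theta .
\end{equation}
For integers $j$, extend $Re^{ij\theta}$ and $R^2e^{ij\theta}$ by zero at the zeros of $R$. These functions are continuous and periodic, and by \eqref{polar} their derivatives are bounded. So they may be integrated by parts. Define
\[
S_k=\av{R^2e^{ik\theta}},\qquad T_j=i\av{gRe^{ij\theta}} .
\]
We have $|qq'|=\frac12R^2|\sin2\theta|$ and $\av{R^2}=2\av{q^2}-D$. The Fourier series of $|\sin|$ thus gives
\begin{equation}\label{series}
\pi\av{|qq'|}=2\av{q^2}-D-2\sum_{k\ge1}\frac{\re S_{4k}}{4k^2-1}.
\end{equation}

\emph{Step 1: from $S_k$ to $T_j$.} By \eqref{polar},
\[
(R^2e^{ik\theta})'=ikR^2e^{ik\theta}
+gR\Big[\Big(1+\frac k2\Big)e^{i(k-1)\theta}+\Big(1-\frac k2\Big)e^{i(k+1)\theta}\Big].
\]
The left-hand side has mean zero. Hence, for $k\ge4$,
\begin{equation}\label{ST}
S_k=\Big(\frac12+\frac1k\Big)T_{k-1}-\Big(\frac12-\frac1k\Big)T_{k+1}.
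\end{equation}

\emph{Step 2: $|T_j|\le D$ for $j\ge3$.} Again by \eqref{polar},
\[
(Re^{ij\theta})'-ijRe^{ij\theta}=g\kappa_j,\qquad
\kappa_j=e^{ij\theta}(\cos\theta-ij\sin\theta),\qquad|\kappa_j|\le j .
\]
Define $h_j$ by $\widehat h_j(\xi)=\widehat g(\xi)/(j+\xi)$, so that $h_j'+ijh_j=ig$. Integration by parts gives
\begin{equation}\label{T}
T_j=-\av{h_jg\kappa_j}.
\end{equation}
Since $q$ is real, $|\widehat q|$ is even. Averaging over $\pm\xi$, we get
\[
\|h_j\|^2=\sum_\xi|\widehat q(\xi)|^2(1-\xi^2)^2\frac{j^2+\xi^2}{(j^2-\xi^2)^2}\le\frac D{j^2}.
\]
The last inequality holds because
\[
(j^2-\xi^2)^2-j^2(1-\xi^2)(j^2+\xi^2)=j^2(j^2-3)\xi^2+(j^2+1)\xi^4\ge0 .
\]
So $|T_j|\le j\|h_j\|\|g\|\le D$. By \eqref{ST}, $|S_k|\le D$ for $k\ge4$.

\emph{Step 3: a better bound for $S_4$.} Write $h_3=g/3+u$. Then
\[
9\|u\|^2=\sum_\xi|\widehat q(\xi)|^2(1-\xi^2)\,\frac{\xi^2(1-\xi^2)}{(3+\xi)^2}\le\frac D{16}.
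\]
Also $\re\kappa_3=2\cos2\theta-\cos4\theta\le3/2$. By \eqref{T},
\[
\re T_3\ge-\tfrac12\|g\|^2-3\|u\|\|g\|\ge-\tfrac34D ,
\]
and \eqref{ST} gives $\re S_4\ge-\frac9{16}D-\frac14D=-\frac{13}{16}D$.

Insert these bounds in \eqref{series}. As $\sum_{k\ge1}(4k^2-1)^{-1}=1/2$, we obtain
\[
\pi\av{|qq'|}\le2\av{q^2}-D+2\Big(\frac12-\frac13\cdot\frac3{16}\Big)D ,
\]
which is \eqref{goal}. \qed

\subsection{A proof of Lemma \ref{cubic}}\label{pfcubic}

Put $\delta=m\rho-\frac12$ and $K=10^6$. By Theorem \ref{exact} we may assume $(2m-1)\rho>1$, so that $\delta m>1/4$. By the first bound of Lemma \ref{star} we may also assume $K\delta\le1/10$.

Take $\varphi$ and $P$ from Lemma \ref{fix}, and put $p_0=\int_0^1P$. In this proof $\|\cdot\|_r$ is the $L^r$ norm for the uniform law on $\mathbb R/2\mathbb Z$, and the \emph{index} of $e^{ij\pi x}$ is $j$. By the Fej\'er--Riesz theorem, $P=|Q|^2$ where $Q$ has indices in $[-m,m]$. From \eqref{key} and \eqref{bern1} with $\tau=\pi m$,
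\[
0\le U\le\frac\rho2\|P'\|_1-p_0\le2\delta p_0-\frac D{16}.
\]
Since $m\rho\le1$, it follows that
\begin{equation}\label{three}
U\le2\delta p_0,\qquad D\le32\delta p_0,\qquad\|P'\|_1\ge2mp_0 .
\end{equation}

Let $N=\lceil K\delta m\rceil$, so that $K\delta m\le N\le2K\delta m\le m/5$. Split $Q=Q_++Q_-+Q_0$ according to whether $j>m-N$, $j<-m+N$ or $|j|\le m-N$. In the last range $1-j^2/m^2\ge K\delta$. Hence $\|Q_0\|_2^2\le D/(K\delta)\le32p_0/K$. Write
\[
P=L+H+S,\qquad L=|Q_+|^2+|Q_-|^2,\qquad H=2\re(Q_+\overline{Q_-}).
\]
The indices of $L$ satisfy $|j|<N$, and $\|L\|_1\le p_0$. Those of $H$ satisfy $2m-2N<|j|\le2m$. The remainder $S=|Q|^2-|Q_++Q_-|^2$ has degree at most $2m$, and
\[
\|S\|_1\le2\sqrt{p_0}\,\|Q_0\|_2\le0.012\,p_0 .
\]
The classical $L^1$ Bernstein inequality and \eqref{three} give
\[
2mp_0\le\pi Np_0+2\pi m(\|H\|_1+\|S\|_1).
\]
Therefore $\|H\|_1\ge(1/\pi-0.1-0.012)p_0\ge0.2\,p_0$.

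Let $v$ be the de la Vall\'ee Poussin kernel whose coefficients lie in $[0,1]$, equal $1$ for $|j|\le2N$, and vanish for $|j|\ge4N$. It satisfies $\|v\|_1\le3$. Let $\mathcal V$ be convolution with $2v(x)\cos2m\pi x$. This operator has norm at most $6$ on $L^1$, fixes $H$ and annihilates $L$. Thus
\[
\|\mathcal VP\|_2\ge\|\mathcal VP\|_1\ge\|H\|_1-6\|S\|_1\ge p_0/8 .
\]
On the other hand, the multiplier of $\mathcal V$ lies in $[0,1]$ and vanishes for $|j|\le2m-4N$. For $j>2m-4N$ we have $\lambda_j\le2N/m\le4K\delta$. So
\[
\|\mathcal VP\|_2^2\le\frac12\sum_{j>2m-4N}\lambda_j^2c_j^2\le2K\delta U .
\]
We conclude that $p_0^2\le128K\delta U$. By \eqref{three}, $U^2\le4\delta^2p_0^2\le512K\delta^3U$. \qed

\subsection{A proof of Theorem \ref{clt}}\label{pfclt}

By localization we may assume that $\sigma$ is bounded. Below, $C$ denotes constants independent of $n$.

\emph{The kernel.} Put $\psi_l(s)=e_l(\varphi_k)$ for $s\in[t_{k-1},t_k)$. By exactness the $\psi_l$ are orthonormal. So $\mathsf K(s,u)=\sum_{l\le m}\psi_l(s)\psi_l(u)$ is the kernel of an orthogonal projection of rank $m$ on $L^2[0,1]$. The identity
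\[
\sum_{l=1}^me_l(x)e_l(y)=\frac{\sin m\pi(x+y)}{2\sin(\pi(x+y)/2)}+\frac{\sin m\pi(x-y)}{2\sin(\pi(x-y)/2)}
\]
and \eqref{close} give
\begin{equation}\label{ker}
|\mathsf K(s,u)|\le\frac{Cm}{1+m|s-u|},\qquad
\int_0^1|\mathsf K(s,s)-m|\dd s\le C\log2m .
\end{equation}
Together with $\int_0^1\mathsf K(s,u)^2\dd u=\mathsf K(s,s)$, this shows that for fixed disjoint intervals $A$ and $A'$,
\begin{equation}\label{blocks}
\frac1m\iint_{A\times A'}\mathsf K^2\to0,\qquad\frac1m\iint_{A\times A}\mathsf K^2\to|A| .
\end{equation}

\emph{The drift.} Let $(\cdot,\cdot)$ be the inner product of $L^2[0,1]$. Write $Z_l^j=M_l^j+(b^j,\psi_l)$, where $M_l^j=\int\psi_l\sigma^j\dd W$ and $\sigma^j$ is the $j$-th row of $\sigma$. Put $Y^j=m^{-1/2}\sum_lM_l^j\psi_l$. The drift contributes
\[
(b^j,Y^{j'})+(b^{j'},Y^j)+m^{-1/2}\sum_l(b^j,\psi_l)(b^{j'},\psi_l)
\]
to $\sqrt m\,V^{j,j'}$. The last term tends to zero by Bessel's inequality. We have $\E[(Y^j,Y^j)]\le C$. For deterministic $h\in L^2[0,1]$, It\^o's isometry gives $\E[(h,Y^j)^2]\le C(h,h)/m$. Now expand $b$ in a fixed orthonormal basis. Each finite part of the expansion contributes $o_P(1)$ by the second bound. The tail is small in probability, uniformly in $n$, by the first. So we may assume $b=0$.

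\emph{Reduction to step volatility.} By \eqref{ker}, it suffices to find the limit of
\[
\Xi(\sigma)=m^{-1/2}\Big(\sum_lM_l^jM_l^{j'}-\int_0^1\mathsf K(s,s)\Sigma^{j,j'}(s)\dd s\Big).
\]
By It\^o's formula, $\Xi(\sigma)=\Lambda(\sigma^j,\sigma^{j'})+\Lambda(\sigma^{j'},\sigma^j)$, where
\[
\Lambda(\alpha,\alpha')=m^{-1/2}\int_0^1\Big(\int_0^s\mathsf K(s,u)\alpha(u)\dd W_u\Big)\alpha'(s)\dd W_s .
\]
Since $\iint\mathsf K^2=m$, the Cauchy--Schwarz, Burkholder--Davis--Gundy and Minkowski inequalities give
\[
\|\Lambda(\alpha,\alpha')\|_{L^2(\Omega)}\le C\sup_u\|\alpha(u)\|_{L^4(\Omega)}\,\sup_s\|\alpha'(s)\|_{L^4(\Omega)} .
\]
Let $\sigma_N$ equal $\sigma(i/N)$ on $A_i=[i/N,(i+1)/N)$. As $\sigma$ is bounded and continuous, $\sup_s\|\sigma_N(s)-\sigma(s)\|_{L^4(\Omega)}\to0$. Hence $\Xi(\sigma_N)-\Xi(\sigma)\to0$ in $L^2(\Omega)$ as $N\to\infty$, uniformly in $n$. The asserted conditional variances converge as well. It is thus enough to treat $\sigma_N$ for fixed $N$.

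\emph{The limit.} Put $\zeta_{l,i}^r=\int_{A_i}\psi_l\dd W^r$. Then
\[
\Xi(\sigma_N)=\sum_{i,i',r,r'}\sigma_r^j(i/N)\,\sigma_{r'}^{j'}(i'/N)\,\eta_{ii'}^{rr'},\qquad
\eta_{ii'}^{rr'}=m^{-1/2}\sum_l\big(\zeta_{l,i}^r\zeta_{l,i'}^{r'}-\E[\zeta_{l,i}^r\zeta_{l,i'}^{r'}]\big).
\]
Each $\eta$ is a double Wiener integral whose kernel has Hilbert--Schmidt norm at most $1$ and operator norm at most $m^{-1/2}$. So the contraction of this kernel with itself tends to zero. By \eqref{blocks}, $\eta_{ii'}^{rr'}\to0$ in $L^2(\Omega)$ for $i\ne i'$, and
\[
\operatorname{Cov}(\eta_{ii}^{rr'},\eta_{ii}^{vv'})\to|A_i|(\delta_{rv}\delta_{r'v'}+\delta_{rv'}\delta_{r'v}).
\]
The families $\eta_{ii}$ for different $i$ are independent.

By the theorems of Nualart--Peccati and Peccati--Tudor \cite[Theorems 5.2.7 and 6.2.3]{NP}, a vector of single and double Wiener integrals is asymptotically Gaussian if its covariance matrix converges and the contractions of the double integrals tend to zero. Apply this to the $\eta$'s together with any finite set of increments of $W$, with which they are uncorrelated. It follows that the $\eta$'s converge stably to a Gaussian family independent of $W$. Hence $\Xi(\sigma_N)$ converges stably to a centred mixed normal variable with conditional variance
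\[
\sum_i|A_i|\big(\Sigma^{j,j}\Sigma^{j',j'}+(\Sigma^{j,j'})^2\big)(i/N),
\]
as required. \qed

\end{document}
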